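\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem*{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}

\title{Particle filter with rejection control and\\ a proof of unbiasedness by insertion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kudlicka, Murray, Sch\"on and Lindsten that the particle filter with rejection control estimates the marginal likelihood without bias. Earlier arguments evaluate an expectation over one time step with a random number of propagations, and then extend the result to many steps. We replace both stages by one cancellation in the probability of a complete run. Multiplied by the estimate, this probability becomes the joint density of a trajectory and the measurements, times the probability of obtaining the run by inserting that trajectory among the other samples. The denominator of the estimator counts the places available for the insertion.
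\end{abstract}

\noindent\textbf{Index Terms---} Particle filters, rejection control, marginal likelihood, unbiased estimation, conditional sequential Monte Carlo

\section{INTRODUCTION}

Particles with very small weights take up room in a particle filter while contributing little to its estimates. \emph{Rejection control}, introduced by Liu et al.\ \cite{liu} and combined with resampling by Peters et al.\ \cite{peters}, discards such particles at random and draws replacements. Kudlicka et al.\ \cite{pfrc} showed how to obtain an unbiased estimate of the marginal likelihood from this filter: wait for one acceptance more than is needed, and divide the total weight by the number of propagations minus one.

Their proof, adapted from \cite{birthdeath}, finds the distribution of an accepted particle, sums a series over the negative binomial distribution of the number of propagations, and ends with a backward induction on conditional expectations. For weights in $\{0,1\}$ the result goes back to Amrein and K\"unsch \cite{amrein} and to Del Moral et al.\ \cite{alive}; the latter combine a one-step lemma with a martingale decomposition. The simplest earlier argument that we know is the one that Sherlock et al.\ \cite{franken}, building on Pathak \cite{pathak}, give for their \emph{Frankenfilter}. It allows more general stopping rules, and can be adapted to rejection control by treating rejected samples as particles of weight zero. It avoids the series by conditioning on how the sampling stopped and showing that the retained samples are then exchangeable. This settles one time step (their Proposition~1), and several steps receive a separate proof (their Theorem~1).

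Our contribution is a proof that handles the random number of propagations and all time steps at once. We write down the probability of one run under two algorithms and compare the two products. No series is summed, nothing is conditioned on the stopping time, and there is no one-step expectation to carry through an induction.

The method has well-known sources. Comparing a filter with a version that contains a prescribed trajectory, so that the weights cancel along it, is due to Andrieu et al.\ \cite{pmcmc}, and is a standard proof of unbiasedness when the number of propagations is fixed \cite[Sec.~4.A]{elements}. Distributions over complete runs have also been used to justify particle Markov chain Monte Carlo with alive filters \cite{alive,twist}. Closest to our insertion step, Lipkin et al.\ \cite{lipkin} use the framework of Lew et al.\ \cite{lew} to derive the weight of a single rejection sampler by splitting an auxiliary rejection loop. What we add is a conditional version of the filter in \cite{pfrc} for which the fixed-size cancellation goes through unchanged.

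\section{BACKGROUND}

\subsection{State space model}

The states $x_{0:T}$ and the measurements $y_{1:T}$ have the joint density
\begin{equation}\label{eq:model}
p(x_{0:T},y_{1:T})=\mu_0(x_0)\prod_{t=1}^T f_t(x_t|x_{t-1})\,g_t(y_t|x_t),
\end{equation}
where $\mu_0$ is the initial density, $f_t$ the transition density and $g_t$ the likelihood. The measurements are fixed, and the \emph{marginal likelihood} is $p(y_{1:T})=\int p(x_{0:T},y_{1:T})\,dx_{0:T}$. The likelihoods may vanish and need not be bounded. As in \cite{pfrc} we write $\mu_0$ and $f_t$ as densities; general kernels are covered at the end of Appendix~A.

\subsection{Particle filter with rejection control}

Fix $N\ge1$ and thresholds $c_1,\dots,c_T>0$, and define the weight functions
\[
w_0(x)=1,\qquad w_t(x)=\max\bigl(g_t(y_t|x),c_t\bigr)\quad(t\ge1).
\]
At time $t$ the filter holds the particles $\cS_t=(x_t^{(1)},\dots,x_t^{(N)})$. Their total weight is $W_t=\sum_{n=1}^N w_t(x_t^{(n)})$, so that $W_0=N$.

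A \emph{trial} at time $t$ is a triple $(a,x,\alpha)$ drawn from $\cS_{t-1}$ as follows. Choose a parent $a$ with probability $w_{t-1}(x_{t-1}^{(a)})/W_{t-1}$, draw $x\sim f_t(\cdot|x_{t-1}^{(a)})$, and accept ($\alpha=1$) with probability $\min(1,g_t(y_t|x)/c_t)$; otherwise reject ($\alpha=0$). The acceptance probability equals $g_t(y_t|x)/w_t(x)$, so the density of a trial at the point $(a,x,1)$ is
\begin{equation}\label{eq:trial}
\frac{w_{t-1}(x_{t-1}^{(a)})}{W_{t-1}}\;f_t(x|x_{t-1}^{(a)})\;\frac{g_t(y_t|x)}{w_t(x)}.
\end{equation}

Algorithm~\ref{alg:pfrc} is the \emph{particle filter with rejection control} (PF-RC) of \cite{pfrc}, with the $N+1$ rejection loops of each time step recorded in one list $L_t$. If $P_t$ denotes the length of $L_t$, the estimator is
\begin{equation}\label{eq:Z}
\widehat Z=\prod_{t=1}^T\frac{W_t}{P_t-1}.
\end{equation}
When likelihoods can vanish, the filter may reach particles from which acceptance is impossible. It then never terminates, $P_t=\infty$, and we set $\widehat Z=0$.

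\begin{algorithm}[ht]
\caption{Particle filter with rejection control (PF-RC)}
\label{alg:pfrc}
\begin{algorithmic}
\State $\cS_0\gets L_0\gets$ list of $N$ independent draws from $\mu_0$
\For{$t=1$ \textbf{to} $T$}
  \State $L_t\gets$ list of independent trials from $\cS_{t-1}$, stopped at the $(N+1)$-th acceptance
  \State $\cS_t\gets$ states of the first $N$ accepted trials in $L_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{PARTICLE FILTER WITH AN INSERTED TRAJECTORY}

Algorithm~\ref{alg:ins} produces lists of the same form as the PF-RC, but makes a given trajectory $x_{0:T}$ one of the ancestral lines. At each time it stops one acceptance early, and supplies the missing acceptance by inserting $x_t$.

\begin{algorithm}[ht]
\caption{PF-RC with an inserted trajectory $x_{0:T}$}
\label{alg:ins}
\begin{algorithmic}
\State $L_0\gets$ list of $N-1$ independent draws from $\mu_0$
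\State Insert $x_0$ into $L_0$ at one of the $N$ possible positions, chosen uniformly
\State $\cS_0\gets L_0$, \ $k\gets$ index of the inserted particle in $\cS_0$
\For{$t=1$ \textbf{to} $T$}
  \State $L_t\gets$ list of independent trials from $\cS_{t-1}$, stopped at the $N$-th acceptance
  \State Choose an entry of $L_t$ uniformly, and insert the trial $(k,x_t,1)$ just before it
  \State $\cS_t\gets$ states of the first $N$ accepted trials in $L_t$
  \State $k\gets$ index of the inserted particle in $\cS_t$
\EndFor
\end{algorithmic}
\end{algorithm}

The inserted trial is never last, so it is always among the first $N$ accepted. For example, let $N=2$, and write $\circ$ for a rejected trial, $\bullet$ for an accepted one and $\star$ for the inserted one:
\begin{center}
\begin{tabular}{c|cccc}
Before insertion & \multicolumn{4}{c}{Equally likely lists after insertion}\\
\hline
${\circ}\,{\bullet}\,{\circ}\,{\bullet}$ &
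${\star}\,{\circ}\,{\bullet}\,{\circ}\,{\bullet}$ &
${\circ}\,{\star}\,{\bullet}\,{\circ}\,{\bullet}$ &
${\circ}\,{\bullet}\,{\star}\,{\circ}\,{\bullet}$ &
${\circ}\,{\bullet}\,{\circ}\,{\star}\,{\bullet}$
\end{tabular}
\end{center}
In general, a finished list of length $P_t$ results from one of $P_t-1$ equally likely insertions. This count is the denominator in \eqref{eq:Z}.

\begin{theorem}[Kudlicka et al.\ \cite{pfrc}]
For every $N\ge1$ and all thresholds $c_t>0$, the PF-RC satisfies $\E[\widehat Z]=p(y_{1:T})$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~A.
\end{proof}

\section{DISCUSSION AND CONCLUSION}

Compared with the proof for the bootstrap particle filter \cite{pmcmc,elements}, the calculation for rejection control needs just two observations. The acceptance probability is the likelihood divided by the weight, and the number of places for the inserted particle is $P_t-1$ in place of $N$. The overall acceptance rate, the distribution of $P_t$, the distribution of the trials given $P_t$ and the functions $p(y_{t+1:T}|x_t)$ are never computed.

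The argument also shows which thresholds are safe. It applies without change if $c_t>0$ is a measurable function of $L_0,\dots,L_{t-1}$. If $c_t$ is computed from the trials at time $t$, inserting a trial can change the densities of the others, and the estimator can indeed be biased \cite[App.~B]{pfrc}. Finally, the identity behind the proof shows that Algorithm~\ref{alg:ins} can serve as the conditional filter in a particle Gibbs sampler (Appendix~B, which is not needed for the theorem).

\appendix

\section{PROOF OF UNBIASEDNESS BY INSERTION}

When Algorithm~\ref{alg:pfrc} has finished, draw an index $k$ with probability $w_T(x_T^{(k)})/W_T$; this does not affect $\widehat Z$. Both algorithms now return a \emph{run} $(L_0,\dots,L_T,k)$, in which each of $L_1,\dots,L_T$ ends at its $(N+1)$-th acceptance. \emph{Mark} particle $k$ of $\cS_T$ and its ancestors, which gives one marked entry in each list. Write the run as $(x_{0:T},v)$, where $x_{0:T}$ are the marked states and $v$ consists of the other states and all discrete variables. Integrals over $v$ include sums over the discrete variables.

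\begin{lemma}
Let $q(x_{0:T},v)$ be the density of a run under Algorithm~\ref{alg:pfrc}, and $\tilde q(v|x_{0:T})$ its density under Algorithm~\ref{alg:ins} with input $x_{0:T}$. Then
\[
\widehat Z\,q(x_{0:T},v)=p(x_{0:T},y_{1:T})\,\tilde q(v|x_{0:T}).
\]
\end{lemma}

\begin{proof}
Each density is a product with one factor for each random draw. An unmarked entry contributes the same factor to both, namely $\mu_0$ at time $0$, and the density of a trial from $\cS_{t-1}$ at time $t\ge1$. Let $R$ be the product of these common factors.

In Algorithm~\ref{alg:pfrc} the remaining draws are the marked entries and $k$. By \eqref{eq:trial} and \eqref{eq:model},
\[
q(x_{0:T},v)
=R\,\mu_0(x_0)\left[\prod_{t=1}^T\frac{w_{t-1}(x_{t-1})}{W_{t-1}}\,f_t(x_t|x_{t-1})\,\frac{g_t(y_t|x_t)}{w_t(x_t)}\right]\frac{w_T(x_T)}{W_T}
=\frac{R\;p(x_{0:T},y_{1:T})}{N\prod_{t=1}^T W_t}.
\]

In Algorithm~\ref{alg:ins} the remaining draws are the places of insertion. It can produce the run in exactly one way: the inserted entries must be the marked ones, and since a marked trial is accepted and not last, deleting it from $L_t$ leaves a list of $P_t-1$ trials that ends at its $N$-th acceptance. Hence
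\[
\tilde q(v|x_{0:T})=\frac{R}{N\prod_{t=1}^T(P_t-1)}.
\]
Multiplying the expression for $q$ by \eqref{eq:Z} gives the claim.
\end{proof}

\begin{theorem}
$\E[\widehat Z]=p(y_{1:T})$.
\end{theorem}

\begin{proof}
By the lemma and Tonelli's theorem,
\[
\E[\widehat Z]=\int p(x_{0:T},y_{1:T})\left(\int\tilde q(v|x_{0:T})\,dv\right)dx_{0:T}.
\]
The inner integral is the probability that Algorithm~\ref{alg:ins} terminates. It equals one if $\int f_t(x|x_{t-1})g_t(y_t|x)\,dx>0$ for every $t$, because each trial at time $t$ then has a positive probability of choosing the parent $x_{t-1}$ and being accepted. By \eqref{eq:model}, the trajectories that violate this condition have zero mass under $p(x_{0:T},y_{1:T})\,dx_{0:T}$. The right-hand side is therefore $p(y_{1:T})$.
\end{proof}

Densities for $\mu_0$ and $f_t$ are only a matter of notation. For general kernels, fix the discrete variables of the run. Both sides of the lemma then contain the same factors $\mu_0(dx)$ and $f_t(dx|x')$, one for each entry. By Tonelli's theorem these define the same measure in any order that puts parents before children. In particular the marked states may come first, and the lemma holds as an equality of measures.

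\section{CONSEQUENCES FOR TRAJECTORIES}

\begin{corollary}
(i) For every measurable $h\ge0$, the marked trajectory of the PF-RC satisfies
\[
\E[\widehat Z\,h(x_{0:T})]=\int h(x_{0:T})\,p(x_{0:T},y_{1:T})\,dx_{0:T},
\]
where $\widehat Z\,h(x_{0:T})$ is read as zero if the filter does not terminate.

(ii) Let $0<p(y_{1:T})<\infty$. Run Algorithm~\ref{alg:ins} on a draw from $p(x_{0:T}|y_{1:T})$, and then redraw $k$ with probability $w_T(x_T^{(k)})/W_T$. The newly marked trajectory is again distributed according to $p(x_{0:T}|y_{1:T})$.
\end{corollary}

\begin{proof}
For (i), multiply the lemma by $h$ before integrating. For (ii) we argue as in \cite{pmcmc}. By the lemma, the run before redrawing has density $\widehat Z\,q/p(y_{1:T})$. Since $\widehat Z$ does not depend on $k$, the distribution of $k$ given the lists is the same as under $q$, namely $w_T(x_T^{(k)})/W_T$. Redrawing $k$ thus preserves the distribution of the run, and with it that of the marked trajectory.
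\end{proof}

\end{document}
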